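# Composite Goodness-of-fit Tests with Kernels: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Key, Gretton, Briol and Fernandez showed that a parametric model can be fitted and tested on a single sample with the maximum mean discrepancy: under the null hypothesis, the minimised statistic converges to a weighted sum of $\chi^2$ variables. We give a short proof under their assumptions. It rests on one deterministic inequality, valid at every point of the Hilbert space, which compares the distance to the model with the distance to its tangent space. Taking expectations removes the estimated parameter at a cost of $O(n^{-1/2})$, and the only limit theorem then needed is the finite-dimensional central limit theorem. A coupling gives their wild and parametric bootstrap theorems with no further limit theorem.

**Keywords:** bootstrap, coupling, hypothesis testing, kernel methods, minimum distance estimation

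## 1 Introduction

A statistical model is usually checked against the same data that were used to fit it. Given a family $\{P_\theta\}_{\theta\in\Theta}$ and a sample from $Q$ with empirical measure $Q_n$, the *composite goodness-of-fit* problem is to decide between

$$H_0^C:\ Q=P_{\theta_0}\text{ for some }\theta_0\in\Theta\qquad\text{and}\qquad H_1^C:\ Q\notin\{P_\theta\}_{\theta\in\Theta}.$$

Key et al. (2025) do this with the maximum mean discrepancy (MMD), through the statistic

$$\Delta_n=\min_{\theta\in\Theta}\,n\operatorname{MMD}^2(P_\theta,Q_n).$$

Their main theorem is that, under $H_0^C$, $\Delta_n$ converges in distribution to a weighted sum of $\chi^2$ variables. They also show that the parametric bootstrap reproduces this limit and that the wild bootstrap is conservative.

Their proof of the main theorem follows the estimator. It passes through nine auxiliary results, including consistency, a uniform law of large numbers for the Hessian and an asymptotically linear expansion, and then applies a limit theorem of Fernández and Rivera (2024). The shortest earlier route that we know is to verify the hypotheses of Pollard (1980, Theorem 4.2). That argument localises the parameter in two stages, linearises on a shrinking random neighbourhood, and uses weak convergence in an infinite-dimensional space.

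In this paper we replace these stochastic steps by a single inequality. Place the kernel embedding of $Q$ at the origin. Let $\rho(h)$ be the distance from a point $h$ to the embedded model, and let $\Pi$ be the orthogonal projection that removes the tangent directions of the model. We show that

$$\big|\rho(h)-\|\Pi h\|\big|\le C\|h\|^2\qquad\text{for every }h. \tag{1}$$

Since $h$ need not be small, we can substitute the embedded sample and take expectations. The right side becomes the variance of a sample mean, and the estimator disappears from the problem. We obtain all four theorems that Key et al. prove, at full strength and without using any of their lemmas.

The paper is organised as follows. Section 2: kernel embeddings and minimum distance estimation. Section 3: the assumptions and the main theorem. Section 4: the two bootstraps. Section 5: limitations. Section 6: what the argument takes from earlier proofs and what it removes. Complete proofs are in Appendix A.

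## 2 Background

### 2.1 Kernel-based Discrepancies

Let $K$ be a bounded continuous kernel on $\mathcal X\subseteq\mathbb R^d$, with reproducing kernel Hilbert space $\mathcal H$, and write $K_x=K(x,\cdot)$. The map $x\mapsto K_x$ is continuous, so $\mathcal H$ is separable. We write $\|\cdot\|$ for its norm and $|\cdot|$ for the Euclidean norm. Rescaling $K$ multiplies all our test statistics by the same constant, so we assume $\|K_x\|^2=K(x,x)\le1$.

The embedding of a distribution $P$ is the Bochner integral $\mu(P)=\int K_x\,P(dx)$, and

$$\operatorname{MMD}(P,Q)=\|\mu(P)-\mu(Q)\|$$

(Gretton et al., 2012). The kernel is *characteristic* if $\mu$ is injective on Borel probability measures.

### 2.2 Minimum Distance Estimation with Kernels

We write $\hat\theta_n$ for any measurable minimiser of $\theta\mapsto\operatorname{MMD}(P_\theta,Q_n)$ (Briol et al., 2019), so that $\Delta_n=n\operatorname{MMD}^2(P_{\hat\theta_n},Q_n)$. The minimiser need not be unique, and it may lie on the boundary of $\Theta$.

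## 3 Methodology: The Test Statistic

### 3.1 Assumptions

We use the six assumptions of Key et al. (2025), in their order.

**Assumption 1.** The observations $X_1,X_2,\dots$ are i.i.d. with law $Q$.

**Assumption 2.** $\mathcal X\subseteq\mathbb R^d$, and $\Theta\subset\mathbb R^p$ is compact and convex, with $p\ge1$.

**Assumption 3.** The map $\theta\mapsto P_\theta$ is injective, and the $P_\theta$ have densities $p_\theta$ with respect to one measure $\nu$. For each $x$, the map $\theta\mapsto p_\theta(x)$ is in $\mathcal C^2(\Theta)$. For every partial derivative $\partial$ in $\theta$ of order one or two, $\int\sup_{\theta\in\Theta}|\partial p_\theta|\,d\nu<\infty$.

Key et al. impose the same conditions on third derivatives as well. We do not need these.

**Assumption 4.** Under $H_0^C$, $\theta_0$ is an interior point of $\Theta$.

**Assumption 5.** $K$ is a bounded, continuous, characteristic kernel.

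**Assumption 6.** Under $H_0^C$, the Hessian $\mathbf H$ of $\theta\mapsto\operatorname{MMD}^2(P_\theta,P_{\theta_0})$ at $\theta_0$ is positive definite.

Geometrically, the assumptions say that the embedded model has a $p$-dimensional tangent space at $\mu(P_{\theta_0})$, and that distant parameters stay away from this point.

### 3.2 Behaviour of the Test Statistic Under $H_0^C$ and $H_1^C$

Under $H_0^C$, let $J:\mathbb R^p\to\mathcal H$ be the derivative of $\theta\mapsto\mu(P_\theta)$ at $\theta_0$. Let $\Pi$ be the orthogonal projection onto $(J\mathbb R^p)^\perp$, and put $h_n=\mu(Q_n)-\mu(Q)$.

**Theorem 1 (Limit under the null hypothesis).** *Under $H_0^C$ and Assumptions 1–6,*

$$\Delta_n\xrightarrow{\ \mathcal D\ }\Gamma:=\sum_{k\ge1}\lambda_kZ_k^2 .$$

*Here the $Z_k$ are i.i.d. standard normal, the $\lambda_k\ge0$ are the eigenvalues of the covariance operator of $\Pi K_{X_1}$, and $\sum_k\lambda_k\le1$. Moreover, with $C$ as in (1), for every $n$,*

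$$\mathbb E\Big|\sqrt{\Delta_n}-\sqrt n\,\|\Pi h_n\|\Big|\le\frac{C}{\sqrt n}. \tag{2}$$

The convergence is the main theorem of Key et al., and the bound (2) is how we prove it. The quantity $\|\Pi h_n\|$ is the ordinary MMD between $Q_n$ and $Q$ for the fixed kernel $\langle\Pi K_x,\Pi K_y\rangle$. Up to the error in (2), fitting the parameter therefore amounts to changing the kernel.

**Theorem 2 (Consistency).** *Under Assumptions 1–3 and 5, almost surely,*

$$\operatorname{MMD}^2(P_{\hat\theta_n},Q_n)\to\min_{\theta\in\Theta}\operatorname{MMD}^2(P_\theta,Q).$$

*The limit is positive if and only if $H_1^C$ holds.*

## 4 Methodology: Calibration via Bootstraps

Both bootstraps use a sample $X_1^\star,\dots,X_n^\star$ which, given the data, is i.i.d. with law $P_{\hat\theta_n}$. We write $Q_n^\star$ for its empirical measure.

### 4.1 The Wild Bootstrap

Let $W_1,\dots,W_n$ be i.i.d. Rademacher signs, independent of everything else. The wild bootstrap statistic is

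$$\Delta_n^W=\Big\|\frac1{\sqrt n}\sum_{i=1}^nW_i\,(K_{X_i}-K_{X_i^\star})\Big\|^2 .$$

Expanding the square gives the V-statistic used by Key et al.

**Theorem 3 (The wild bootstrap is conservative).** *For $\alpha\in(0,1)$, put*

$$q_\alpha=\inf\Big\{\gamma:\ \limsup_{n\to\infty}\mathbb P(\Delta_n^W>\gamma)\le\alpha\Big\}.$$

*Under $H_0^C$ and Assumptions 1–6, $\limsup_{n\to\infty}\mathbb P(\Delta_n\ge q_\alpha)<\alpha$.*

### 4.2 The Parametric Bootstrap

The parametric bootstrap refits the model and uses $\Delta_n^\star=\min_{\theta\in\Theta}n\operatorname{MMD}^2(P_\theta,Q_n^\star)$.

**Theorem 4 (Validity of the parametric bootstrap).** *Under $H_0^C$ and Assumptions 1–6, for every bounded uniformly continuous $f$,*

$$\mathbb E\big[f(\Delta_n^\star)\mid X_1,\dots,X_n\big]\xrightarrow{\ \mathbb P\ }\mathbb Ef(\Gamma).$$

This is conditional convergence in distribution as defined by Key et al. (2025, Appendix A.1.4). To deduce that the test has the correct level, we need $\Gamma$ to be non-degenerate. The form of the limit in Theorem 1 gives a simple criterion.

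**Corollary 5 (Level).** *In the setting of Theorem 4, suppose that $Q$ is not concentrated on $p+1$ or fewer points. For $\alpha\in(0,1)$, let $c_{n,\alpha}$ be the $(1-\alpha)$-quantile of $\Delta_n^\star$ given the data. Then $\mathbb P(\Delta_n>c_{n,\alpha})\to\alpha$.*

## 5 Limitations

The constant $C$ depends on the model, the kernel and $\theta_0$. It comes from a compactness argument, so (2) gives a rate but no computable threshold. Like the theorems of Key et al., ours concern a fixed kernel and exact minimisation.

The argument does not cover the kernel Stein discrepancy, whose kernel depends on $\theta$. That test is analysed by Brück et al. (2025).

## 6 Connections with Existing Proofs

### 6.1 Minimum Distance Tests

Replacing a model by its tangent space goes back at least to Chernoff (1954). The closest work to ours is Pollard (1980, Theorem 4.2). He works in a general normed space, and assumes a well-separated true parameter, a non-singular derivative $J$, and weak convergence of $\sqrt n\,h_n$ to some $G$. He concludes that the scaled minimum distance converges to $\inf_t\|G-Jt\|$. Millar (1984) develops a related theory in Hilbert spaces, and Bernton et al. (2019) follow Pollard's steps for the Wasserstein distance.

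Pollard's theorem, the Hilbert space central limit theorem and the Karhunen–Loève expansion together give the convergence in Theorem 1. We therefore claim no novelty for the form of the limit or for the geometric picture. His theorem is also more general than ours, since it allows any norm and needs only one derivative.

Our simplification is to use the second derivative, which Key et al. already assume, to make the comparison global and deterministic, with an error whose expectation is a variance. This removes the following steps.

| Step | Key et al. | Pollard's route | This paper |
|---|---|---|---|
| Localising $\hat\theta_n$ with probability tending to one | needed | needed, in two stages | not needed |
| Control of remainders | uniform law for the Hessian, expansion of $\hat\theta_n$ | uniform approximation on a random neighbourhood | expectation of (1) |
| Limit theorem quoted | for suprema over the unit ball of $\mathcal H$ | central limit theorem in $\mathcal H$ | central limit theorem in $\mathbb R^N$ |

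The ingredients of (1) have precedents. The triangle inequality bound on the minimiser in Lemma 8 is used by Pollard, and for the MMD by Briol et al. (2019) and Chérief-Abdellatif and Alquier (2022). Global quadratic bounds on the deviation of a set from its tangent space are familiar from sets of positive reach (Federer, 1959). The truncation in Lemma 6 is the standard one for degenerate U-statistics (Serfling, 1980, Chapter 5).

### 6.2 Bootstrap Validity

Key et al. repeat their expansion for the bootstrap sample and apply the Lindeberg–Feller theorem. The general framework of Derumigny et al. (2025), which includes minimum distance estimators, takes a conditional central limit theorem for the bootstrap process as an input. Escanciano and de Uña-Álvarez (2026) avoid refitting by building a projection into the statistic, which gives a different test.

We couple the bootstrap sample with a fresh sample from $Q$, so the limit already proved can be reused. Proving bootstrap consistency by coupling is an idea of Bickel and Freedman (1981). Dehling and Mikosch (1994) and Leucht and Neumann (2009) used it for degenerate U- and V-statistics. Inequality (1) lets it pass through the refitting step.

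## 7 Conclusion

The null limit of the composite MMD statistic follows from a quadratic bound on the distance to the model, the variance of a sample mean, and the finite-dimensional central limit theorem. One coupling then gives both bootstrap theorems. It would be useful to compute $C$ for specific models, since (2) would then give an explicit finite-sample comparison with a non-composite test.

---

# Appendix A: Theoretical Results

## A.1 Definitions

Put $B=\int\sup_{\theta\in\Theta}|\nabla_\theta p_\theta|\,d\nu<\infty$. The mean value theorem on the convex set $\Theta$ gives

$$\|\mu(P_\theta)-\mu(P_{\theta'})\|\le\int|p_\theta-p_{\theta'}|\,d\nu\le B|\theta-\theta'|. \tag{3}$$

In particular, all the minima over $\Theta$ in this paper are attained.

Except in the proof of Theorem 2, we assume $H_0^C$ and Assumptions 1–6, and translate $\Theta$ so that $\theta_0=0$. Define

$$m(\theta)=\mu(P_\theta)-\mu(P_0)=\int K_x\,\big(p_\theta(x)-p_0(x)\big)\,\nu(dx),\qquad \rho(h)=\min_{\theta\in\Theta}\|h-m(\theta)\|.$$

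By Assumptions 3 and 4 and dominated convergence, $m$ is twice continuously differentiable near $0$. Its derivative at $0$ is $J$.

Extend $m$ to $\mathbb R^p$ by setting $m(t)=0$ for $t\notin\Theta$. Since $m(0)=0$, this adds no new values. Hence

$$\rho(h)=\min_{t\in\mathbb R^p}\|h-m(t)\|,\qquad \|\Pi h\|=\min_{t\in\mathbb R^p}\|h-Jt\|. \tag{4}$$

Finally, $h_n$ is the average of the independent centred vectors $K_{X_i}-\mu(P_0)$, and

$$\Delta_n=n\rho(h_n)^2,\qquad \mathbb E\|h_n\|^2=\frac1n\,\mathbb E\|K_{X_1}-\mu(P_0)\|^2\le\frac1n. \tag{5}$$

## A.2 Preliminary Results

Besides calculus and elementary probability, we use three textbook facts.

1. The central limit theorem for bounded i.i.d. vectors in $\mathbb R^N$.
2. A positive operator of finite trace on a separable Hilbert space has an orthonormal basis of eigenvectors.
3. For Theorem 2 only: averages of bounded i.i.d. vectors in a separable Hilbert space converge in norm to their mean almost surely (Mourier, 1953).

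If $\mathcal H$ is finite-dimensional, lists of eigenvalues are padded with zeros.

## A.3 Auxiliary Results

Theorem 1 uses Lemmas 6(i), 7 and 8. Lemmas 6(ii) and 9 are needed only for the bootstraps. All are proved in Section A.5.

**Lemma 6.** *Let $\xi_1,\xi_2,\dots$ be bounded, centred, i.i.d. vectors in $\mathcal H$ whose covariance operator has eigenvalues $a_k$. Put $S_n=n^{-1/2}\sum_{i\le n}\xi_i$.*

*(i) We have $\sum_ka_k=\mathbb E\|\xi_1\|^2$ and $\|S_n\|^2\xrightarrow{\mathcal D}\sum_ka_kZ_k^2$.*

*(ii) Unless $\xi_1=0$ almost surely, the distribution function $F$ of this limit is continuous, $F(0)=0$, and $F$ is strictly increasing on $\{F>0\}$.*

**Lemma 7.** *There are $c>0$ and $L<\infty$ such that, for all $t\in\mathbb R^p$ and $\theta\in\Theta$,*

$$\|Jt\|\ge c|t|,\qquad \|m(\theta)\|\ge c|\theta|,\qquad \|m(t)-Jt\|\le L|t|^2 .$$

**Lemma 8 (Tangent inequality).** *For every $h\in\mathcal H$, any $\theta\in\Theta$ attaining $\rho(h)$ satisfies $c|\theta|\le\|m(\theta)\|\le2\|h\|$. Moreover, (1) holds with $C=4L/c^2$.*

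**Lemma 9 (Coupling).** *The bootstrap sample can be constructed together with an i.i.d. sample $Y_1,\dots,Y_n$ from $P_0$, independent of the data, so that the pairs $(X_i^\star,Y_i)$ are i.i.d. given the data and*

$$\mathbb E\|K_{X_1^\star}-K_{Y_1}\|^2\le\frac{4B}{c\sqrt n}.$$

## A.4 Proofs of Main Results

**Proof of Theorem 1.** By Lemma 8 and (5),

$$\mathbb E\Big|\sqrt{\Delta_n}-\sqrt n\,\|\Pi h_n\|\Big|\le C\sqrt n\;\mathbb E\|h_n\|^2\le\frac C{\sqrt n}.$$

Lemma 6(i), with $\xi_i=\Pi(K_{X_i}-\mu(P_0))$, gives $\sum_k\lambda_k\le1$ and $n\|\Pi h_n\|^2\xrightarrow{\mathcal D}\Gamma$. Slutsky's lemma finishes the proof. ∎

**Proof of Theorem 2.** By the triangle inequality,

$$\Big|\min_\theta\operatorname{MMD}(P_\theta,Q_n)-\min_\theta\operatorname{MMD}(P_\theta,Q)\Big|\le\|\mu(Q_n)-\mu(Q)\|,$$

and the right side tends to zero almost surely. The second minimum is attained and $K$ is characteristic, so this minimum vanishes exactly when $Q$ belongs to the model. ∎

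**Proof of Theorem 3.** By Lemma 6(i), $n\|h_n\|^2$ converges in distribution to some $\Gamma_0$. Take the $Y_i$ from Lemma 9, and the signs independent of all three samples. The signs remove cross terms, so

$$\mathbb E\Big\|\frac1{\sqrt n}\sum_{i=1}^nW_i(K_{X_i^\star}-K_{Y_i})\Big\|^2=\mathbb E\|K_{X_1^\star}-K_{Y_1}\|^2\to0 .$$

We may therefore replace $X_i^\star$ by $Y_i$ in $\Delta_n^W$ without changing its limit. The vectors $W_i(K_{X_i}-K_{Y_i})$ are i.i.d. and centred, with twice the covariance of $K_{X_1}$. By Lemma 6(i), $\Delta_n^W\xrightarrow{\mathcal D}2\Gamma_0$.

Next we check that Lemma 6(ii) applies to $\Gamma_0$. If it did not, then $K_x=\mu(P_0)$ for some $x$, so $P_0=\delta_x$ because $K$ is characteristic. The differentiable function $\theta\mapsto P_\theta(\{x\})=p_\theta(x)\nu(\{x\})$ would then have an interior maximum at $0$. This would give $\|m(\theta)\|\le2\big(1-P_\theta(\{x\})\big)=o(|\theta|)$, contrary to Lemma 7.

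Thus the $(1-\alpha)$-quantile $u$ of $\Gamma_0$ is positive, and $q_\alpha=2u$. Since $\Delta_n\le n\|h_n\|^2$,

$$\limsup_{n\to\infty}\mathbb P(\Delta_n\ge q_\alpha)\le\mathbb P(\Gamma_0\ge2u)<\mathbb P(\Gamma_0\ge u)=\alpha. \qquad ∎$$

**Proof of Theorem 4.** Take the $Y_i$ from Lemma 9, and put $h_n'=\frac1n\sum_iK_{Y_i}-\mu(P_0)$. Then $\Delta_n^\star=n\rho(h_n^\star)^2$, where

$$h_n^\star:=\mu(Q_n^\star)-\mu(P_0)=h_n'+m(\hat\theta_n)+r_n,\qquad r_n=\frac1n\sum_{i=1}^n\big(K_{X_i^\star}-K_{Y_i}-m(\hat\theta_n)\big).$$

Given the data, the summands of $r_n$ are i.i.d. and centred. Hence

$$\mathbb E\|r_n\|^2\le\frac1n\,\mathbb E\|K_{X_1^\star}-K_{Y_1}\|^2=O(n^{-3/2}).$$

Lemma 8 gives $c|\hat\theta_n|\le\|m(\hat\theta_n)\|\le2\|h_n\|$, and $h_n'$ has the law of $h_n$. So (5) yields $\mathbb E\|h_n^\star\|^2=O(1/n)$. Since $\Pi J=0$, Lemma 7 also gives $\|\Pi m(\hat\theta_n)\|\le L|\hat\theta_n|^2\le C\|h_n\|^2$. Applying (1) at $h_n^\star$, we obtain

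$$\mathbb E\Big|\sqrt{\Delta_n^\star}-\sqrt n\,\|\Pi h_n'\|\Big|\le\sqrt n\;\mathbb E\Big[C\|h_n^\star\|^2+C\|h_n\|^2+\|r_n\|\Big]=O(n^{-1/4}).$$

The variable $T_n=n\|\Pi h_n'\|^2$ is independent of the data, and converges in distribution to $\Gamma$ by Lemma 6(i). In particular it is tight, so $\Delta_n^\star-T_n\to0$ in probability. For bounded uniformly continuous $f$, it follows that

$$\mathbb E\Big|\mathbb E\big[f(\Delta_n^\star)\mid X_1,\dots,X_n\big]-\mathbb Ef(T_n)\Big|\le\mathbb E\big|f(\Delta_n^\star)-f(T_n)\big|\to0 .$$

Finally, $\mathbb Ef(T_n)\to\mathbb Ef(\Gamma)$. ∎

**Proof of Corollary 5.** For distinct points $x$, the vectors $K_x$ are affinely independent. Otherwise the positive and negative parts of an affine relation would, after normalisation, be two different distributions with the same embedding. So at most $p+1$ points $x$ have $K_x\in\mu(P_0)+J\mathbb R^p$. By hypothesis, $\Pi(K_{X_1}-\mu(P_0))$ is then not almost surely zero, and Lemma 6(ii) applies to the distribution function $F$ of $\Gamma$.

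Let $c_\alpha$ be the $(1-\alpha)$-quantile of $F$. For every $\varepsilon>0$ we have $F(c_\alpha-\varepsilon)<1-\alpha<F(c_\alpha+\varepsilon)$. Bounding indicators above and below by Lipschitz functions in Theorem 4 shows that the conditional distribution function of $\Delta_n^\star$ converges in probability to $F$ at these two points. Hence $c_{n,\alpha}\to c_\alpha$ in probability. Theorem 1 and Slutsky's lemma give $\mathbb P(\Delta_n>c_{n,\alpha})\to1-F(c_\alpha)=\alpha$. ∎

## A.5 Proofs of Auxiliary Results

**Proof of Lemma 6.** (i) The covariance operator is positive, with trace $\mathbb E\|\xi_1\|^2$ by Parseval's identity. In an orthonormal eigenbasis $(e_k)$, the coordinates $\langle\xi_1,e_k\rangle$ are uncorrelated with variances $a_k$. The central limit theorem in $\mathbb R^N$ gives

$$\sum_{k\le N}\langle S_n,e_k\rangle^2\xrightarrow{\ \mathcal D\ }\sum_{k\le N}a_kZ_k^2 .$$

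On each side, the omitted terms are non-negative and have total mean $\sum_{k>N}a_k$, whatever the value of $n$. Test against a bounded Lipschitz function, and let $n\to\infty$ and then $N\to\infty$.

(ii) Choose $k$ with $a_k>0$, and write the limit as $a_kZ_k^2+R$, with $R\ge0$ independent of $Z_k$. Given $R$, it has a density that is positive on $(R,\infty)$. So $F$ is continuous and $F(0)=0$. If $F(s)>0$, then $\mathbb P(R\le s)>0$, and hence $F(s')>F(s)$ for all $s'>s$. ∎

**Proof of Lemma 7.** Since $m(0)=0$, the Hessian of $\|m\|^2$ at $0$ satisfies $t^\top\mathbf Ht=2\|Jt\|^2$. Assumption 6 gives the first bound.

As $m(\theta)=J\theta+o(|\theta|)$, the ratio $\|m(\theta)\|/|\theta|$ is bounded away from zero for $0<|\theta|<\delta$, for some $\delta>0$. On the compact set $\{\theta\in\Theta:|\theta|\ge\delta\}$ the ratio is continuous, and it is positive because the model is identifiable and $K$ is characteristic. Decreasing $c$ gives the second bound.

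The ratio $\|m(t)-Jt\|/|t|^2$ is bounded near $0$ by Taylor's theorem. It is bounded elsewhere because $\|m\|\le2$ and $J$ is linear. This is the third bound. ∎

**Proof of Lemma 8.** Let $\theta\in\Theta$ attain $\rho(h)$. Comparison with the parameter $0$ gives $\|h-m(\theta)\|\le\|h\|$, so $c|\theta|\le\|m(\theta)\|\le2\|h\|$. Choose $t\in\mathbb R^p$ with $Jt=h-\Pi h$. Then $c|t|\le\|Jt\|\le\|h\|$.

Now use each minimiser in (4) as a candidate in the other problem:

$$\|\Pi h\|\le\|h-J\theta\|\le\rho(h)+L|\theta|^2,\qquad \rho(h)\le\|h-m(t)\|\le\|\Pi h\|+L|t|^2 .$$

Both error terms are at most $4Lc^{-2}\|h\|^2$. ∎

**Proof of Lemma 9.** Given the data, draw the $n$ pairs independently from the maximal coupling of $P_{\hat\theta_n}$ and $P_0$. Explicitly, put $\tau=\frac12\int|p_{\hat\theta_n}-p_0|\,d\nu$. With probability $1-\tau$, draw a common value $X_i^\star=Y_i$ from the density proportional to $\min(p_{\hat\theta_n},p_0)$. Otherwise draw $X_i^\star$ and $Y_i$ independently from the densities proportional to $(p_{\hat\theta_n}-p_0)_+$ and $(p_0-p_{\hat\theta_n})_+$. The construction is measurable in the data, because $p_\theta(x)$ is continuous in $\theta$ and measurable in $x$.

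The conditional law of $(Y_1,\dots,Y_n)$ is always $P_0^{\otimes n}$, so this sample is independent of the data. Using $\|K_x-K_y\|\le2$, followed by (3), Lemma 8 and (5),

$$\mathbb E\|K_{X_1^\star}-K_{Y_1}\|^2\le4\,\mathbb E\tau\le2B\,\mathbb E|\hat\theta_n|\le\frac{4B}{c}\,\mathbb E\|h_n\|\le\frac{4B}{c\sqrt n}. \qquad ∎$$
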